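# A Short Analysis of Pareto Optimization for Unsupervised Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection is often modeled as column subset selection (CSS), where a few columns of a data matrix are chosen to reconstruct the rest. Feng, Qian, and Tang (2019) introduced the Pareto optimization algorithm POCSS for this task. Their main theorem says that POCSS attains a $(1-\epsilon)$ fraction of the value of the best $k$ out of $n$ columns, using at most $16k/(\epsilon\sigma)$ columns and $16ekn(n+1)/(\epsilon\sigma)$ expected iterations, where $\sigma$ measures the conditioning of the optimal columns. In this paper, we give a short, self-contained proof in which one potential function bounds both the number of columns and the running time. The proof also improves the bound on the number of iterations by a factor of $k$.

## Introduction

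Data sets in machine learning often have many more features than one can afford to process or inspect. One may replace them by a few combinations of features, as principal component analysis does, or keep a few of the original ones. The second choice preserves the meaning of each feature. Without labels, the kept features can be judged by how well they reconstruct the data.

This leads to the column subset selection (CSS) problem. For $\mathbf A\in\mathbb R^{m\times n}$, one seeks a submatrix $\mathbf S$ of at most $k$ columns maximizing $g(\mathbf S)=\|\mathbf S\mathbf S^+\mathbf A\|_F^2$. Write $\mathbf S_{opt}$ for an optimal choice, and $\sigma$ for its smallest squared singular value after its columns are normalized. We are concerned with guarantees that depend on the matrix only through $\sigma$. Their existing proofs, and the ideas that we borrow, are reviewed next.

### Related Work

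Greedy selection has long been studied in approximation theory. For a single target vector, DeVore and Temlyakov (1996) and Barron et al. (2008) bound the gain from a new vector by its correlation with the residual. They obtain a recurrence $\delta'\le\delta-c\delta^2$ for the remaining gap, and solve it by induction. Passing to $1/\delta$ is another standard way to treat this recurrence, used for example in the analysis of gradient descent (Nesterov 2004).

For CSS, Altschuler et al. (2016) showed that the greedy algorithm reaches $(1-\epsilon)g(\mathbf S_{opt})$ within $16k/(\epsilon\sigma)$ steps. Their key lemma says that some optimal column has a gain at least quadratic in the gap. It is first proved for one target vector, using an extremal unit vector and the Cauchy–Schwarz inequality. It is then extended to matrices through truncated ratios and Jensen's inequality. The theorem follows by dividing the run into phases, each of which halves the gap.

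Pareto optimization (Friedrich and Neumann 2015; Qian, Yu, and Zhou 2015) treats the size of a solution as a second objective. Feng, Qian, and Tang (2019) applied it to CSS. Their main result, Theorem 2 of their paper, carries the above guarantee over to their algorithm POCSS. Its proof quotes the key lemma of Altschuler et al., cited there as (Bhaskara et al. 2016). It then follows the halving phases with a counter, and inside each phase waits for a sequence of specified mutations. We know of no other proof of this theorem.

Crawford (2021) observed that Pareto optimization can be analyzed by counting mutations at all elements of an optimal solution, in the spirit of the stochastic greedy algorithm (Mirzasoleiman et al. 2015). For submodular and weakly submodular objectives, this saves a factor of order $k$ in time, for an approximation ratio that holds in expectation. Earlier, Crawford (2019) used a score combining cost and gap to compare solutions in an algorithm for submodular cover. Finally, bounding a hitting time by the expected growth of a potential is the additive drift method of He and Yao (2004).

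### Our Contribution

We prove the main theorem of Feng, Qian, and Tang by following the stored solution with the largest value of

$$\frac{8k}{\sigma\cdot(\text{relative gap})}-(\text{number of columns}).$$

This value is always positive, which bounds the size. It grows at a fixed expected rate, which bounds the time. The proof therefore has no phases, no recurrence to solve, and no greedy sequence to imitate. The only linear algebra it needs is the gain inequality of Altschuler et al., which we prove in a few lines by working with the whole residual matrix.

Like Crawford (2021), we sum over all optimal columns instead of choosing the best one. Consequently, the expected number of iterations is at most $16en(n+1)/(\epsilon\sigma)$, which is $k$ times smaller than the original bound. The algorithm, the size bound and the approximation ratio are unchanged.

The next two sections recall the problem and the algorithm. They are followed by the analysis and a conclusion.

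## Unsupervised Feature Selection

We regard a submatrix of $\mathbf A$ as a set of columns, distinguished by their indices, and use the following notation.

- $|\mathbf S|$: the number of columns in $\mathbf S$.
- $\mathbf S+\boldsymbol v$: the set $\mathbf S\cup\{\boldsymbol v\}$.
- $\mathbf S^+$: the Moore–Penrose inverse, so that $\mathbf S\mathbf S^+$ projects orthogonally onto the span of $\mathbf S$. This projection is zero for $\mathbf S=\emptyset$.
- $\|\cdot\|_2$, $\|\cdot\|_F$: the Euclidean and Frobenius norms.

**Definition 1** (CSS). *Given $\mathbf A\in\mathbb R^{m\times n}$ and an integer $1\le k<n$, minimize $f(\mathbf S)=\|\mathbf A-\mathbf S\mathbf S^+\mathbf A\|_F^2$ over all sets $\mathbf S$ of at most $k$ columns of $\mathbf A$.*

By the Pythagorean theorem, $f(\mathbf S)+g(\mathbf S)=\|\mathbf A\|_F^2$. Hence minimizing $f$ is the same as maximizing $g$. Adding a column never decreases $g$.

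## The POCSS Approach

A solution $\mathbf S$ *weakly dominates* $\mathbf S'$ if $g(\mathbf S)\ge g(\mathbf S')$ and $|\mathbf S|\le|\mathbf S'|$. It *dominates* $\mathbf S'$ if, in addition, one of these inequalities is strict. POCSS keeps an archive $P$ of solutions and updates it as follows.

**Algorithm 1** POCSS (Feng, Qian, and Tang 2019)

Start with $P=\{\emptyset\}$. In each iteration:

1. Draw $\mathbf S$ uniformly from $P$.
2. Form $\mathbf Y$ from $\mathbf S$ by switching the membership of each of the $n$ columns independently with probability $1/n$.
3. If no member of $P$ dominates $\mathbf Y$, delete the members that $\mathbf Y$ weakly dominates, and insert $\mathbf Y$.

On termination, return the best member of $P$ within the allowed size.

The original paper also gives formulas for evaluating $\mathbf Y$ quickly. They concern the cost of an iteration, and are not needed for counting iterations. We use two standard properties of the archive.

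**(A)** After an iteration, $\mathbf Y$ and all members of the old archive are each weakly dominated by a member of the new archive. This is immediate from step 3.

**(B)** Given $P$, a member $\mathbf S\in P$ and a column $\boldsymbol v\notin\mathbf S$, the next iteration draws $\mathbf S$ and produces $\mathbf S+\boldsymbol v$ with probability

$$q=\frac1{|P|}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{en(n+1)}.$$

Here $|P|\le n+1$, because step 3 keeps at most one solution of each size.

## Theoretical Analysis

In each theorem, $T$ is the number of iterations until $P$ contains a solution with the stated properties. By (A), it contains one at all later times as well. The case $\mathbf A=\mathbf 0$ is trivial. Otherwise, since rescaling $\mathbf A$ affects neither the algorithm nor the statements, we assume that

$$g(\mathbf S_{opt})=1.$$

Before their main theorem, Feng, Qian, and Tang note that a general result of Qian et al. (2016) carries over to POCSS. It uses the submodularity ratio (Das and Kempe 2011)

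$$\gamma_{\min}=\min_{\mathbf L,\mathbf W}\frac{\sum_{\boldsymbol v\in\mathbf W}\big(g(\mathbf L+\boldsymbol v)-g(\mathbf L)\big)}{g(\mathbf L\cup\mathbf W)-g(\mathbf L)}\in[0,1].$$

The minimum is over disjoint sets with $|\mathbf L|\le k-1$, $|\mathbf W|\le k$ and a positive denominator.

**Theorem 1.** *POCSS obtains a set $\mathbf S$ with $|\mathbf S|\le k$ and $g(\mathbf S)\ge(1-e^{-\gamma_{\min}})\,g(\mathbf S_{opt})$ after $T$ iterations, where $\mathbb E[T]\le ekn(n+1)$.*

We do not use Theorem 1 below. Its usual proof is already short, and is recalled in the Appendix for completeness.

We turn to the main theorem. Let $\mathbf V$ be $\mathbf S_{opt}$ with its columns scaled to unit length, and let $\sigma=\min_{\|\boldsymbol\alpha\|_2=1}\|\mathbf V\boldsymbol\alpha\|_2^2$. A coordinate vector $\boldsymbol\alpha$ shows that $\sigma\le1$. We assume $\sigma>0$, as the bounds are otherwise infinite.

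The next inequality is the one behind Lemma 1 of (Altschuler et al. 2016). The triangle inequality also appears in their single-vector argument. Applying it in the Frobenius norm makes the reduction to single vectors unnecessary.

**Lemma 1.** *If $g(\mathbf S)=1-\delta$ with $\delta\ge0$, then*

$$\sum_{\boldsymbol v\in\mathbf S_{opt}\setminus\mathbf S}\big(g(\mathbf S+\boldsymbol v)-g(\mathbf S)\big)\ge\frac{\sigma\delta^2}{4}.$$

*Proof.* Let $\boldsymbol\Pi$ and $\boldsymbol\Pi_*$ be the orthogonal projections onto the spans of $\mathbf S$ and $\mathbf S_{opt}$, and let $\mathbf R=\mathbf A-\boldsymbol\Pi\mathbf A$. For $\boldsymbol v\in\mathbf S_{opt}$ and $\boldsymbol u=\boldsymbol v/\|\boldsymbol v\|_2$, the columns of $\boldsymbol\Pi\mathbf A+\boldsymbol u\boldsymbol u^T\mathbf R$ lie in the span of $\mathbf S+\boldsymbol v$. Hence

$$f(\mathbf S+\boldsymbol v)\le\|\mathbf R-\boldsymbol u\boldsymbol u^T\mathbf R\|_F^2=f(\mathbf S)-\|\boldsymbol u^T\mathbf R\|_2^2.$$

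Sum over $\boldsymbol v\in\mathbf S_{opt}$. Columns already in $\mathbf S$ have no gain, so the sum in the lemma is at least $\|\mathbf V^T\mathbf R\|_F^2$. This is at least $\sigma\|\boldsymbol\Pi_*\mathbf R\|_F^2$, because $\mathbf V\mathbf V^T$ has the same range as $\boldsymbol\Pi_*$ and its nonzero eigenvalues are at least $\sigma$. Finally, since projections do not increase norms,

$$\|\boldsymbol\Pi_*\mathbf R\|_F\ge\|\boldsymbol\Pi_*\mathbf A\|_F-\|\boldsymbol\Pi\mathbf A\|_F=1-\sqrt{1-\delta}\ge\delta/2.\qquad\square$$

The following is Theorem 2 of (Feng, Qian, and Tang 2019), with the factor $k$ removed from the bound on $\mathbb E[T]$.

**Theorem 2.** *For every $\epsilon>0$, POCSS obtains a set $\mathbf S$ with*

$$|\mathbf S|\le\frac{16k}{\epsilon\sigma}\qquad\text{and}\qquad g(\mathbf S)\ge(1-\epsilon)\,g(\mathbf S_{opt})$$

*after $T$ iterations, where $\mathbb E[T]\le\dfrac{16e}{\epsilon\sigma}\,n(n+1)$.*

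*Proof.* Define

$$\delta(\mathbf S)=\max\Big\{1-g(\mathbf S),\,\frac\epsilon2\Big\},\qquad \Phi(\mathbf S)=\frac{8k}{\sigma\,\delta(\mathbf S)}-|\mathbf S|.$$

Let $\mathbf S_t$ maximize $\Phi$ over the archive after $t$ iterations, with ties broken by a fixed rule. Weak domination implies a value of $\Phi$ at least as large, so $\Phi(\mathbf S_t)$ never decreases, by (A). Thus

$$0<\Phi(\emptyset)\le\Phi(\mathbf S_t)\le\frac{16k}{\epsilon\sigma}-|\mathbf S_t|.\tag{1}$$

In particular, $\mathbf S_t$ always meets the size bound. Hence $T\le\tau$, where $\tau$ is the first time at which $\delta(\mathbf S_t)\le\epsilon$.

Condition on the first $t$ iterations, and suppose that $t<\tau$. Write $\mathbf S=\mathbf S_t$ and $\delta=\delta(\mathbf S)=1-g(\mathbf S)>\epsilon$. With sums taken over $\boldsymbol v\in\mathbf S_{opt}\setminus\mathbf S$, we have

$$\sum_{\boldsymbol v}\big(\delta-\delta(\mathbf S+\boldsymbol v)\big)\ge\frac{\sigma\delta^2}{4}.$$

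Indeed, if no $\delta(\mathbf S+\boldsymbol v)$ equals $\epsilon/2$, this is Lemma 1. Otherwise one of the terms, all of which are nonnegative, already exceeds $\delta/2\ge\sigma\delta^2/4$. Since $\delta(\mathbf S+\boldsymbol v)\le\delta$ and there are at most $k$ terms,

$$\sum_{\boldsymbol v}\big(\Phi(\mathbf S+\boldsymbol v)-\Phi(\mathbf S)\big)=\sum_{\boldsymbol v}\Big(\frac{8k}{\sigma}\cdot\frac{\delta-\delta(\mathbf S+\boldsymbol v)}{\delta\cdot\delta(\mathbf S+\boldsymbol v)}-1\Big)\ge2k-k=k.\tag{2}$$

By (B), the disjoint events "draw $\mathbf S$ and produce $\mathbf S+\boldsymbol v$" all have the same probability $q$. On such an event, $\Phi(\mathbf S_{t+1})\ge\Phi(\mathbf S+\boldsymbol v)$ by (A). Outside these events, $\Phi(\mathbf S_{t+1})\ge\Phi(\mathbf S)$. By (2), the conditional expected increase of the potential is therefore at least $qk\ge k/(en(n+1))$.

By (1), the total increase over the run is at most $16k/(\epsilon\sigma)$. Hence

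$$\frac{16k}{\epsilon\sigma}\ \ge\ \sum_{t\ge0}\mathbb E\big[\Phi(\mathbf S_{t+1})-\Phi(\mathbf S_t)\big]\ \ge\ \frac{k}{en(n+1)}\sum_{t\ge0}\Pr(\tau>t)\ =\ \frac{k\,\mathbb E[\tau]}{en(n+1)}.$$

Rearranging and using $T\le\tau$ completes the proof. $\square$

## Conclusion

The $(1-\epsilon)$ guarantee of POCSS follows from one matrix inequality and one potential. The reciprocal of the gap turns the quadratic gain into a constant gain, so phases are not needed. Subtracting the size makes each accepted column pay for itself, so no separate count of columns is needed. Every optimal column can then contribute to the expected progress, and the factor $k$ drops out of the number of iterations.

## Appendix

The following is the standard argument (Friedrich and Neumann 2015; Qian, Yu, and Zhou 2015; Qian et al. 2016). We claim no novelty for it.

**Proof of Theorem 1.** Put $\rho=1-\gamma_{\min}/k$. Let $J$ be the largest $j\in\{0,\dots,k\}$ such that some $\mathbf S\in P$ has $|\mathbf S|\le j$ and $1-g(\mathbf S)\le\rho^j$, with $\rho^0=1$. The empty set qualifies for $j=0$, and $J$ never decreases, by (A).

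Suppose that $J<k$, with witness $\mathbf S$. Then $g(\mathbf S)<1$, by the maximality of $J$. Since $g(\mathbf S\cup\mathbf S_{opt})\ge1$, the definition of $\gamma_{\min}$ gives some $\boldsymbol v\in\mathbf S_{opt}\setminus\mathbf S$ with gain at least $\gamma_{\min}(1-g(\mathbf S))/k$. For this column, $1-g(\mathbf S+\boldsymbol v)\le\rho^{J+1}$. By (A) and (B), each iteration thus increases $J$ with probability at least $1/(en(n+1))$. So $J$ reaches $k$ within $ekn(n+1)$ expected iterations, and $\rho^k\le e^{-\gamma_{\min}}$. $\square$
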